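\documentclass[12pt,leqno]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\rg}{\rightarrow}

\begin{document}

\title{The Threshold in Kahane's Criterion\\ for Compressive Sampling\\
on Groups of Prime Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In \cite{Ka1} Kahane derived a criterion for compressive sampling from Tur\'an's problem on small power sums. All signals carried by $T$ points of $\Z_N$ can be reconstructed from a set of frequencies as soon as this set carries a kernel which, away from the origin, is less than $1/2T$ times its value at the origin. He draws the frequencies at random and gives the same weight to each draw. The criterion, however, leaves the coefficients of the kernel free. How many random frequencies does it need when they are chosen in the best way? I answer this question for $N$ prime and tending to infinity, by an asymptotically exact formula that holds uniformly in $T$. Kahane's $4T^2\log N$ becomes $4T^2\log(N/T^2)$ when $1\ll T\ll\sqrt N$, and the logarithm disappears when $T$ is of the order of $\sqrt N$. Part~1 contains the statement and part~2 two lemmas. Parts~3 and~4 deal with small and with large sets of frequencies, and part~5 puts them together.

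\section{The criterion and its threshold}

Throughout, $N$ is an odd prime, times $t$ and frequencies $\omega$ run through $\Z_N$, and
$$
e_\omega(t)=e^{2\pi i t\omega/N},\qquad \hat y(\omega)=\sum_t y(t)\overline{e_\omega(t)}\,.
$$
The norms $\|\ \|_p$ refer to the counting measure. Given a nonempty set $\Omega$ of frequencies, let $V(\Omega)$ be the complex span of the $e_\omega$, $\omega\in\Omega$, and
$$
\Delta(\Omega)=\min\Big\{\max_{t\ne0}|L(t)|\ :\ L\in V(\Omega),\ L(0)=1\Big\}\,.
\leqno(1)
$$
This is Tur\'an's problem for the sums $\sum b_jz_j^t$, the $z_j$ being given and the $b_j$ free. It is a convex problem, so the hypothesis of the following theorem can be checked numerically.

\vskip2mm

\textsc{Theorem} A (statement $(\beta)$ and Theorem 3 in \cite{Ka1}).--- \textit{If $\Delta(\Omega)<1/2T$, every signal $x$ with at most $T$ nonzero values is the only function of least $\ell^1$ norm whose transform agrees with $\hat x$ on $\Omega$. If $\Omega$ consists of the values of $n\ge 4CT^2\log N$ independent uniform frequencies $\omega_j$, with $C>1$ fixed, the kernel $L=\frac1n\sum e_{\omega_j}$ gives $\Delta(\Omega)<1/2T$ with a probability that tends to $1$ as $N\rg\infty$.}

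\vskip2mm

The threshold is expressed by means of two functions. The first is
$$
I(x)=\sup_{s\ge0}\,(sx-\log B(s)),\qquad B(s)=\int_0^1e^{s\cos2\pi u}\,du\,.
$$
On $[0,3/4]$ the quotient $I(x)/x^2$ is continuous and positive, with value $1$ at $0$, and the supremum is attained at $s=I'(x)\asymp x$. For the second, let $g$ be a circular complex Gaussian variable with $E|g|^2=1$, and put
$$
\chi(\lambda)=E(|g|-\lambda)_+=\int_\lambda^\infty e^{-r^2}dr,\qquad
\psi(\lambda)=E(|g|-\lambda)_+^2=e^{-\lambda^2}-2\lambda\chi(\lambda)\,.
$$
Define
$$
n_c(N,\delta)=\min_{\lambda\ge0}\Big(\frac{\lambda^2}{I(\delta)}+N\psi(\lambda)\Big)\,.
\leqno(2)
$$

\textsc{Theorem} 1.--- \textit{Given $0<\varepsilon<1$, the following holds for all sufficiently large primes $N$, all $0<\delta\le\frac12$ and all $1\le n\le N$. If $\Omega$ is uniformly distributed among the subsets of $\Z_N$ with $n$ elements, then}
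$$
\begin{array}{lll}
P(\Delta(\Omega)<\delta)>1-\varepsilon &\quad\textit{when}& n\ge(1+\varepsilon)\,n_c(N,\delta)\,,\\
\noalign{\vskip1mm}
P(\Delta(\Omega)\le\delta)<\varepsilon &\quad\textit{when}& n\le(1-\varepsilon)\,n_c(N,\delta)\,.
\end{array}
$$

\vskip2mm

The minimum in (2) is easily computed, since $\psi'=-2\chi$. The equations
$$
\tau=e^{-\lambda^2}-\lambda\chi(\lambda),\qquad \kappa^2=\frac{\lambda}{\chi(\lambda)}\qquad(0<\lambda<\infty)
\leqno(3)
$$
define a decreasing homeomorphism $\tau\mapsto\kappa(\tau)$ from $(0,1)$ onto $(0,\infty)$, and
$$
n_c(N,\delta)=\tau N,\quad\hbox{where }\ \kappa(\tau)^2=NI(\delta)\,.
\leqno(4)
$$
As $\lambda\rg\infty$ we have $\chi(\lambda)\sim e^{-\lambda^2}/2\lambda$, whence $\tau\sim\kappa^{-2}\log\kappa^2$ and
$$
n_c(N,\delta)\sim\frac{\log(NI(\delta))}{I(\delta)}\qquad\hbox{when }NI(\delta)\rg\infty\,.
\leqno(5)
$$
Taking $\delta=1/2T$, the number of random frequencies that the criterion requires is therefore equivalent to
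$$
\begin{array}{ll}
\log N\,/\,I(1/2T)&\quad\hbox{if $T$ is fixed,}\\
\noalign{\vskip1mm}
4T^2\log(N/T^2)&\quad\hbox{if $T\rg\infty$ and $T=o(\sqrt N)$,}\\
\noalign{\vskip1mm}
\tau N&\quad\hbox{if $T\sim\sqrt N/(2\kappa(\tau))$.}
\end{array}
$$

Here is what I know of earlier work. Equal weights give $\Delta(\Omega)=O(\sqrt{\log N/n})$; see \cite{Ka1,Ka2} and, in the language of coherence, \cite{BCM}. Parseval's formula gives $\Delta(\Omega)^2\ge (N-n)/(n(N-1))$ for every $\Omega$. Optimized certificates of the type (1), for general matrices, are due to Juditsky and Nemirovski \cite{JN}. The passage from $\log N$ to $\log(N/n)$ recalls Spencer's theorem \cite{Sp}, but here the frequencies are imposed on us. For a related one--sided problem, the Lov\'asz number of a dense random circulant graph, the bounds in \cite{Ban} differ by a factor of order $\sqrt{\log\log N}$. Expressions like (2) are familiar for Gaussian matrices \cite{ALMT}. For random sets of characters I know of no previous determination of $\Delta(\Omega)$, even up to a constant factor, when $n$ is proportional to $N$.

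Theorem 1 is about the criterion. Reconstruction itself is possible from $T$ frequencies times logarithmic factors (see \cite{BIK} for a recent bound), by arguments that do not provide a certificate for the set that has been drawn.

\section{A lower bound, and the removal of peaks}

``With high probability'' will mean with a probability that tends to $1$ as $N\rg\infty$.

We may change the model of random set. Indeed $\Delta(\Omega)$ can only decrease when $\Omega$ grows, and a random set $\Omega'$ whose law is invariant under permutations is uniform once $|\Omega'|$ is given. Hence an upper bound for $\Delta(\Omega')$ that holds with high probability passes to the uniform set of $n$ elements if $|\Omega'|\le n$ with high probability. A lower bound passes if $|\Omega'|\ge n$ with high probability. I call this the comparison principle.

The lower bounds will come from the following lemma.

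\vskip2mm

\textsc{Lemma} 1.--- \textit{Let $y$ be a function on $\Z_N$, $c>0$, and $R^2=\sum_{\omega\in\Omega}|\hat y(\omega)-c|^2$. Then}
$$
\Delta(\Omega)\,(\|y\|_1+R)\ \ge\ c-|y(0)|-R/\sqrt N\,.
$$

\textit{Proof}. Define $r$ by $\hat r=1_\Omega(\hat y-c)$. Then $|r(0)|\le\|r\|_2=R/\sqrt N$ and $\|r\|_1\le R$. The transform of $y-r$ equals $c$ on $\Omega$, so $\sum_tL(t)\overline{(y-r)(t)}=cL(0)$ for all $L\in V(\Omega)$. Apply this to an extremal $L$ in (1), and separate the term $t=0$.

\vskip2mm

For the upper bounds we shall first build a kernel that has a few high peaks, and then remove the peaks with the help of some additional frequencies. The method is repeated truncation, as in \cite{LKK} and \cite{LV}, with new samples at each step, as in \cite{Gr}. Write
$$
S_\lambda(z)=(1-\lambda/|z|)_+\,z,\qquad\hbox{so that}\quad |z-S_\lambda(z)|\le\lambda\,.
$$

\textsc{Lemma} 2.--- \textit{Let $x$ be a given function on $\Z_N$, $1\le m\le N$, and let $\Omega'$ be the set of values of $m$ independent uniform frequencies. Then}
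$$
E\min_{L\in V(\Omega')}\|x-L\|_\infty\le150\,\|x\|_2\sqrt{\frac{\log(eN/m)}{m}}\,.
$$

\textit{Proof}. We argue by induction on $m$. For $m=1$ take $L=0$. Let $m\ge2$, $\|x\|_2=1$, and put
$$
\rho=\log(eN/m),\qquad k=\lceil m/2\rceil,\qquad\eta=\sqrt{\rho/k}\,.
$$
The function $u=x1_{|x|>\eta}$ satisfies $\|u\|_1\le1/\eta$. Consider
$$
L=\frac1k\sum_{j\le k}\hat u(\omega_j)e_{\omega_j}\,.
$$
For each $t$ the variables $\hat u(\omega_j)e_{\omega_j}(t)$ have mean $u(t)$, modulus at most $1/\eta$ and second moment at most $1$. Bernstein's inequality, applied to the real and imaginary parts, gives for $v\ge1$
$$
P(|L(t)-u(t)|>v\eta)\le4\exp\Big(-\frac{\rho v^2}{4+2v}\Big)\le4e^{-\rho v/6}\,.
$$
Put $x'=S_{72\eta}(u-L)$. Then $\|x-L-x'\|_\infty\le73\eta\le104\sqrt{\rho/m}$, and
$$
E\|x'\|_2^2\le N\eta^2\int_0^\infty8w\,e^{-\rho(72+w)/6}dw
=\frac{288N}{k\rho}\,e^{-12\rho}\le576\,e^{-11}<\frac1{100}\,.
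$$
There remain $m'=\lfloor m/2\rfloor\ge m/3$ frequencies, independent of $x'$, and $\log(eN/m')\le3\rho$. By the induction hypothesis they approximate $x'$ with a mean error at most $150\cdot\frac1{10}\cdot3\sqrt{\rho/m}$. Since $104+45<150$, the lemma follows.

\section{Small sets of frequencies}

In this part $\omega_1,\ldots,\omega_n$ are independent and uniform, $\Omega$ is the set of their values, and
$$
K=\sum_{j\le n}e_{\omega_j},\qquad \NN(x)=\#\{t\ne0:\re K(t)\ge nx\}\,.
$$
The quantities $n$, $\delta$ and $x$ may depend on $N$.

\vskip2mm

\textsc{Theorem} 2.--- \textit{Let $N\rg\infty$ through primes, with $0<\delta\le\frac12$ and $\Lambda=\log(NI(\delta))\rg\infty$. Suppose that $nI(\delta)\sim\theta\Lambda$, where $\theta>0$ is fixed. Then, with high probability, $\Delta(\Omega)<\delta$ if $\theta>1$, and $\Delta(\Omega)>\delta$ if $\theta<1$.}

\vskip2mm

The function $I$ plays the same role here as in the threshold for convex hulls of random points \cite{DFM}. We need to know the large values of $K$. Part (a) of the next lemma is obtained by the method of \cite{Ka1}.

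\vskip2mm

\textsc{Lemma} 3.--- \textit{Suppose that $N\rg\infty$, $0<x\le3/5$ and $D=nI(x)\rg\infty$.}

(a) \textit{For $t\ne0$ we have $P(|K(t)|\ge nx)\le e^{-(1-o(1))D}$.}

(b) \textit{If moreover $\limsup D/\log N<1$, then for each fixed $\gamma>0$ we have $\NN(x)\ge Ne^{-(1+\gamma)D}$ with high probability.}

\vskip2mm

\textit{Proof}. Choose integers $H\rg\infty$ with $H<N$ and $\log H=o(D)$. For $t\neq0$ and $s$ bounded we have, uniformly in $\varphi$,
$$
Ee^{s\cos(2\pi t\omega/N-\varphi)}=B(s)+o(s^2)\,,
\leqno(6)
$$
because the Taylor terms of degree less than $N$ have the same mean as on the circle. For the same reason the derivative in $s$ is $B'(s)+o(s)$. Similarly
$$
Ee^{s\cos(2\pi t\omega/N)+s\cos(2\pi t'\omega/N)}=B(s)^2+o(s^2)\,,
\leqno(7)
$$
unless $kt+k't'=0$ for some integers with $0<|k|+|k'|\le H$. For a given $t\ne0$ this excludes at most $(2H+1)^2=e^{o(D)}$ values of $t'$. We shall always take $s\asymp x$, so that $ns^2\asymp D$.

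If $|K(t)|\ge nx$, then $\re(e^{-i\varphi}K(t))\ge nx\cos(\pi/H)$ for one of the $H$ multiples $\varphi$ of $2\pi/H$. So (a) follows from (6) and Chernoff's bound.

For (b), put $x'=(1+\eta)x$ and $D'=nI(x')$. We fix $\eta>0$ so small that $x'\le2/3$, $D'\le(1+\gamma/2)D$ and $\limsup D'/\log N<1$. First,
$$
P(\re K(t)\ge nx')\ge e^{-D'-o(D)}\,.
\leqno(8)
$$
To see this, take $x''=(1+\eta')x'$ with $\eta'>0$ small, $s=I'(x'')$, and give the $\omega_j$ the density proportional to $e^{s\re K(t)}$. They remain independent, and $\re K(t)$ has mean $nx''+o(nx)$ and variance at most $n=o(n^2x^2)$. So it lies between $nx'$ and $(1+2\eta')nx'$ with high probability. Returning to the original law, the left side of (8) is at least $\exp(-nI(x'')-\eta'snx'-o(D))$. As $\eta'$ is arbitrary, (8) holds.

Thus $M=E\NN(x')\ge Ne^{-D'-o(D)}\rg\infty$. By (7) and Chernoff's bound,
$$
E\NN(x')^2\le N^2e^{-2D'+o(D)}+e^{o(D)}M\le e^{o(D)}M^2\,.
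$$
Let $Q$ be the value of rank $\lceil M/2\rceil$, in decreasing order, among the $\re K(t)$, $t\ne0$. The Paley--Zygmund inequality gives $P(Q\ge nx')\ge e^{-o(D)}$. Changing one frequency changes $Q$ by at most $2$, so the bounded differences inequality gives
$$
P\big(|Q-EQ|\ge\tfrac12\eta nx\big)\le2e^{-\eta^2nx^2/8}\,.
$$
Since $nx^2\asymp D$, this forces $EQ\ge nx'-\frac12\eta nx$, and then $Q\ge nx$ with high probability. This means $\NN(x)\ge M/2$, which proves (b).

\vskip2mm

In passing, the lemma settles the case of equal weights. If $nI(\delta)\sim\theta\log N$, then with high probability $\max_{t\ne0}|K(t)|<\delta n$ when $\theta>1$, by (a), and this fails when $0<\theta<1$, by (b). So the gain in Theorem~2 does come from the choice of the coefficients.

We turn to the proof of Theorem 2. Its hypotheses give
$$
N/n=e^{(1+o(1))\Lambda},\qquad n\delta\asymp\sqrt{n\Lambda}\rg\infty,\qquad \Lambda\le\log N,\qquad N^{-1/2}=o(\delta)\,.
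$$

\textit{The case $\theta>1$}. Put $n_1=\lceil(1-\eta)n\rceil$ and $x=(1-\eta)\delta$, where $\eta>0$ is fixed and so small that $n_1I(x)\ge(1+4\eta)\Lambda$ for large $N$. Let $K_1$ be the sum of the first $n_1$ characters, and
$$
y(t)=K_1(t)1_{|K_1(t)|\ge n_1x}\quad(t\ne0),\qquad y(0)=0\,.
$$
For $t\ne0$, $K_1(t)$ is a sum of independent centered variables of modulus $1$, so $E|K_1(t)|^{2p}\le C_pn^p$. H\"older's inequality with a large fixed $p$, together with Lemma 3(a), gives
$$
E\|y\|_2^2\le CNn\,e^{-(1+2\eta)\Lambda}\le n^2e^{-\eta\Lambda}\,.
$$
Apply Lemma 2 to $y$ and the remaining $n-n_1\sim\eta n$ frequencies. We obtain $L_2\in V(\Omega)$ with
$$
E\|y-L_2\|_\infty=O\big(e^{-\eta\Lambda/2}\sqrt{n\Lambda}\,\big)=o(n\delta)\,.
$$
With high probability $L=K_1-L_2$ satisfies $|L(0)|\ge n_1-o(n\delta)$ and $|L(t)|\le n_1x+o(n\delta)$ for all $t\ne0$. Hence $\Delta(\Omega)\le(1-\eta+o(1))\delta<\delta$.

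\vskip2mm

\textit{The case $\theta<1$}. Put $\beta=(1-\theta)/5$, $x_1=(1+\eta)\delta$ and $x_2=(1+2\eta)\delta$, where $0<\eta\le\frac1{10}$ is fixed and so small that $nI(x_2)\le(\theta+\beta)\Lambda$ for large $N$. Choose a smooth $F:\R\rg[0,1]$, equal to $0$ up to $nx_1$ and to $1$ from $nx_2$ on, whose first three derivatives are bounded by $1$. This is possible since $n\delta\rg\infty$. Define
$$
y(t)=F(\re K(t))\quad(t\ne0),\qquad y(0)=0\,.
$$
This function is even and nonnegative. By Lemma 3(b), with high probability
$$
\|y\|_1\ge\NN(x_2)\ge Ne^{-(\theta+2\beta)\Lambda}\,.
\leqno(9)
$$
We use Lemma 1 with
$$
c=\frac1n\sum_j\hat y(\omega_j)=\frac1n\sum_ty(t)\re K(t)\ge x_1\|y\|_1\,.
$$
By symmetry between the $\omega_j$,
$$
ER^2\le E\sum_j(\hat y(\omega_j)-c)^2\le\frac n2\,E(\hat y(\omega_1)-\hat y(\omega_2))^2\,.
$$
Fix $\omega_3,\ldots,\omega_n$ and write $Z_t=\sum_{j\ge3}\cos(2\pi t\omega_j/N)$. Then
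$$
\hat y(\omega_1)-\hat y(\omega_2)=\sum_{t\ne0}G_t\Big(\frac{t\omega_1}N,\frac{t\omega_2}N\Big)\,,
$$
$$
G_t(u,v)=F(Z_t+\cos2\pi u+\cos2\pi v)\,(\cos2\pi u-\cos2\pi v)\,.
$$
Expand $G_t$ in a Fourier series. Its coefficient of index $k\in\Z^2\setminus\{0\}$ is $O(|k|^{-3})$, and $G_t$ vanishes identically unless $Z_t\ge nx_1-2$. The terms with $k\equiv0$ modulo $N$ cancel, because $G_t$ is antisymmetric. For any other $k$ the functions
$$
(\omega_1,\omega_2)\mapsto e^{2\pi it(k_1\omega_1+k_2\omega_2)/N}\qquad(t\ne0)
$$
are orthonormal, because $N$ is prime. Summing first over $t$ and then over $k$, the conditional second moment of $\hat y(\omega_1)-\hat y(\omega_2)$ is at most $C\,\#\{t\ne0:Z_t\ge nx_1-2\}$. For large $N$ this is at most $C\NN(\delta)$. By Lemma 3(a),
$$
ER^2\le CnNe^{-(\theta-o(1))\Lambda}=N^2e^{-(1+\theta-o(1))\Lambda}\,.
$$
Now $1+\theta>2(\theta+2\beta)$, so (9) shows that $R/\|y\|_1\rg0$ in probability. Lemma~1 gives $\Delta(\Omega)\ge(1-o(1))x_1>\delta$ with high probability. This completes the proof of Theorem~2.

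\section{A positive proportion of the frequencies}

\textsc{Theorem} 3.--- \textit{Let $N\rg\infty$ through primes and $n/N\rg\tau$, $0<\tau<1$. If $\Omega$ is uniformly distributed among the subsets of $\Z_N$ with $n$ elements, then $\sqrt N\,\Delta(\Omega)$ tends in probability to the number $\kappa(\tau)$ defined by $(3)$.}

\vskip2mm

One correction is no longer enough. We shall construct, by iteration, a function whose values are nearly Gaussian. Its truncation at height $\lambda$ will give the kernel, and the part that is cut off will show that no kernel does better.

The iteration is of the kind introduced by Bolthausen \cite{Bo}, in the form without linear term of Ma and Ping \cite{MP}. The analysis of such iterations by trees comes from \cite{BLM} (see also \cite{JP}). Universality theorems for them are known for matrices conjugated by independent random signs \cite{DLS} and for some deterministic matrices \cite{GJKP}. Here $\Omega$ is the only source of randomness, and what we need will be proved directly, by linear algebra over $\Z_N$.

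For the proof, let $\Omega$ contain each frequency independently with probability $\tau$. The variables
$$
\xi_\omega=\frac{1_\Omega(\omega)-\tau}{\sigma},\qquad\sigma=\sqrt{\tau(1-\tau)}\,,
$$
are independent and centered, with variance $1$ and $|\xi_\omega|\le1/\sigma$. Let $U$ be the unitary map $a\mapsto N^{-1/2}\sum a(\omega)e_\omega$. For a random function $X$ of $t$, or of $\omega$, write
$$
\nn{X}^2=\frac1N\,E\|X\|_2^2\,.
$$

By a \textit{tree} I mean a finite rooted tree in which each vertex is a leaf or has $2j+1$ children, for some $j\ge1$, of which $j+1$ bear the sign $+$ and $j$ the sign $-$. A \textit{labelling} gives each vertex $v$ a frequency $\omega_v$, in such a way that the label of an inner vertex is the signed sum of the labels of its children. The labellings of a tree $\TT$ with $\ell$ leaves form a vector space $V_\TT$ of dimension $\ell$ over $\Z_N$, which contains the constants. Each $\omega_v$ is a signed sum of the labels of the leaves that descend from $v$. Put
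$$
X_\TT(t)=N^{-\ell/2}\sum\Big(\prod_v\xi_{\omega_v}\Big)e_{\omega_{\rm root}}(t)\,,
$$
the sum being over the injective labellings. The tree with one vertex gives $U\xi$. Given several such quantities $Z_i=X_{\TT_i}(t_i)$, let $[Z_1\cdots Z_p]$ be the part of their product in which all the labels, in all the trees, are distinct. In particular $[Z_1]=Z_1$.

\vskip2mm

\textsc{Lemma} 4.--- \textit{Fix trees $\TT_1,\ldots,\TT_q$ and a partition of $\{1,\ldots,q\}$ into groups $A$. Then, uniformly in $t_1,\ldots,t_q$, we have $EZ_iZ_j=O(1)$ and}
$$
E\prod_A\Big[\prod_{i\in A}Z_i\Big]=\sum\ \prod_{\{i,j\}}EZ_iZ_j+O(N^{-1/2})\,,
\leqno(10)
$$
\textit{the sum being over the partitions of $\{1,\ldots,q\}$ into pairs $\{i,j\}$ none of which lies inside a group.}

\vskip2mm

\textit{Proof}. Let $\ell_i$ be the number of leaves of $\TT_i$ and $\ell=\sum\ell_i$. A labelling of all the trees, injective on each of them, divides the vertices into \textit{blocks} of equal label. No block has two vertices in the same tree. The expectation of $\prod\xi_{\omega_v}$ is $0$ if some block is a singleton, it is $1$ if all blocks have two elements, and it is bounded in all cases.

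Fix a division into blocks without singletons, and let $W$ be the space of labellings that are constant on its blocks. Call the division \textit{paired} if the trees can be matched in pairs so that each block consists of two vertices belonging to matched trees. I claim that
$$
2\dim W\le\ell,\quad\hbox{with equality only if the division is paired.}
\leqno(11)
$$
Regard the blocks as coordinates on $W$. For a set $\mathcal B$ of blocks let $r(\mathcal B)$ be the dimension of the projection of $W$ on these coordinates. Let $\mathcal B_i$ be the set of blocks that meet $\TT_i$, so that $r(\mathcal B_i)\le\ell_i$. Order the blocks in any way, and call a block \textit{free} if its coordinate is not a linear combination of the preceding ones. There are $\dim W$ free blocks, and their coordinates are independent. Hence
$$
2\dim W\le\sum_{b\ \rm free}|b|=\sum_i\#\{b\in\mathcal B_i\ \hbox{free}\}\le\sum_ir(\mathcal B_i)\le\ell\,.
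$$
Suppose that $2\dim W=\ell$. Then all these are equalities, whatever the order. The projection of $W$ on $\mathcal B_i$ is the whole of $V_{\TT_i}$, so no coordinate vanishes on $W$. Any block is therefore free when it is put first, and so has two elements. Putting $\mathcal B_i$ last, we get $\dim W=r(\mathcal B_i^c)+r(\mathcal B_i)$, so that $W$ is the product of its projections on $\mathcal B_i$ and on $\mathcal B_i^c$.

Suppose that some $\mathcal B_j$ meets both $\mathcal B_i$ and $\mathcal B_i^c$. Then $V_{\TT_j}$ is a product along the corresponding splitting of the vertices of $\TT_j$, and some inner vertex is separated from one of its children. The relation between this vertex and its children splits into two relations, and one of them is a nontrivial relation among children only. That is impossible, because distinct children have disjoint sets of leaves. So $\mathcal B_i$ and $\mathcal B_j$ are always equal or disjoint. As the blocks have two elements, the division is paired, and (11) is proved.

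Because of the factor $N^{-\ell/2}$, (11) shows that each division contributes $O(1)$, and $O(N^{-1/2})$ if it is not paired. In particular $EZ_iZ_j=O(1)$. Now expand one of the products on the right of (10). It is a sum over the labellings in which matched trees use the same set of labels. Those in which two different pairs share a label have divisions that are not paired, and they contribute $O(N^{-1/2})$. The others, as the matching varies, are exactly the terms with paired divisions on the left of (10). The lemma follows.

\vskip2mm

Let $\GG$ be the space of finite linear combinations of the $X_\TT$, with real coefficients that do not depend on $N$. For $X\in\GG$ we have $\overline{X(t)}=X(-t)$. The law of the $\xi_\omega$ is invariant under translations and dilations of $\Z_N$. Translation by $1$ multiplies $X(t)$ by $e_1(t)$, because the constants are labellings. Hence, for $X,Y\in\GG$,
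$$
EX(t)Y(t')=0\qquad\hbox{unless }t+t'=0\,.
$$
Dilations show that the law of $(X(t),Y(t))$ is the same for all $t\ne0$. So $EX(t)\overline{Y(t)}$ is real and does not depend on $t\ne0$. It suffices to prove the theorem along a subsequence of any given sequence of primes, and there are countably many trees. We may therefore assume that all these covariances converge. Denote the limits by $\langle X,Y\rangle$.

Without its error term, (10) is the formula for the moments of Wick products of Gaussian variables (\cite{Ja}, chapter~3). Thus, for $t\neq0$, the pair $(X(t),Y(t))$ converges in law, and with all its moments, to a circular Gaussian pair with covariances $\langle\ ,\ \rangle$. The moments at $t=0$ remain bounded, so this point is negligible in averages over $t$. If $t,t'\neq0$ and $t'\ne\pm t$, then $X(t)$ and $X(t')$ are asymptotically independent, uniformly in $t$ and $t'$. By Chebyshev's inequality, if $\langle X,X\rangle=1$,
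$$
\frac1N\|S_\lambda(X)\|_1\rg\chi(\lambda)\quad\hbox{in probability.}
\leqno(12)
$$

Let $H_j$ be the complex Hermite polynomial such that $H_j(g)$ is the Wick product $:\!g^{j+1}\bar g^j\!:$ divided by $\sqrt{j!(j+1)!}$. The $H_j$, $j\ge0$, have real coefficients. They form an orthonormal basis of the square integrable functions of $g$ of the form $g\,h(|g|)$. If $(g,g')$ is a circular Gaussian pair with unit variances and real covariance $q$, then
$$
EH_j(g)\overline{H_k(g')}=1_{j=k}\,q^{2j+1}\,.
\leqno(13)
$$

\textsc{Lemma} 5.--- \textit{Let $\Pi$ be a finite real combination of the $H_j$ with $j\ge1$, and let $X\in\GG$ satisfy $\langle X,X\rangle=1$. There is a real random function $a_X(\omega)$ such that}
$$
\nn{U^*\Pi(X)-a_X}\rg0,\qquad U(\xi a_X)\in\GG\,,
$$
\textit{and $a_X(\omega)$ is centered and depends only on the $\xi_{\omega'}$ with $\omega'\ne\omega$.}

\vskip2mm

\textit{Proof}. Extend the bracket by multilinearity. For $t\neq 0$,
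$$
E\,\Big|\sqrt{j!(j+1)!}\,H_j(X(t))-\big[X(t)^{j+1}X(-t)^j\big]\Big|^2\rg0\,.
$$
Indeed, by Lemma 4 this expression converges to the same expression for a Gaussian variable and its Wick product, which is $0$. It is thus enough to treat one bracket $Y(t)=[Z_1\cdots Z_{2j+1}]$ of trees, $j+1$ of them taken at $t$ and $j$ at $-t$. Let $\ell$ be the total number of leaves and $w$ the corresponding signed sum of the labels of the roots. Then
$$
U^*Y(\omega)=N^{(1-\ell)/2}\sum_{w=\omega}\ \prod_v\xi_{\omega_v}\,,
$$
the sum being over injective labellings. Let $a(\omega)$ collect the terms in which the label $\omega$ is not used, and $a'(\omega)$ the others.

There are at least three trees. The linear form $w$ involves all the leaves, whereas $\omega_v$ involves those of one tree only, so $w$ and $\omega_v$ are independent. Hence $a'(\omega)$ has $O(N^{\ell-2})$ terms. Distinct products of the $\xi$ are orthonormal, and each occurs a bounded number of times, so $E|a'(\omega)|^2=O(1/N)$. Finally $U(\xi a)=X_\TT$, where $\TT$ is obtained by joining the given trees to a new root. The other properties of $a$ are clear.

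\vskip2mm

Now let $\lambda$ correspond to $\tau$ by (3). Then $E\,\bar gS_\lambda(g)=\psi(\lambda)+\lambda\chi(\lambda)=\tau$. Define
$$
\phi(z)=\frac{\tau z-S_\lambda(z)}{\sigma}=\sum_{j\ge1}c_jH_j(z)\,.
$$
The $c_j$ are real, and the choice of $\lambda$ has removed the term $j=0$. The Jacobian matrix of $S_\lambda$, as a map of $\R^2$, is symmetric with eigenvalues in $[0,1]$. By Gaussian integration by parts, the average of the two eigenvalues at the point $g$ has expectation $\tau$. So their mean square deviation from $\tau$ is at most $\tau(1-\tau)=\sigma^2$. Since $H_j$ belongs to the chaos of order $2j+1$, this gives
$$
\sum_j(2j+1)c_j^2=\frac12E\|D\phi(g)\|_{HS}^2\le1\,.
\leqno(14)
$$
Define $b>0$ by $b^2=1-\sum c_j^2$, and put $\mu=\sigma b$. Then
$$
\mu^2=\sigma^2-E|\tau g-S_\lambda(g)|^2=\tau-\psi(\lambda)=\lambda\chi(\lambda)\,,
$$
and consequently
$$
\frac\lambda\mu=\frac{\mu}{\chi(\lambda)}=\kappa(\tau)\,.
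\leqno(15)
$$

\textsc{Lemma} 6.--- \textit{For each $\varepsilon>0$ there is $X\in\GG$, with $\langle X,X\rangle=1$, such that the function}
$$
d=U^*X-\xi\,(U^*\phi(X)+b)
$$
\textit{satisfies $\nn d\le\varepsilon$ for large $N$.}

\vskip2mm

\textit{Proof}. Take $\Pi=\sum_{j\le J}c_jH_j$, and define $b_J>0$ by $b_J^2=1-\sum_{j\le J}c_j^2$. For $X\in\GG$ with $\langle X,X\rangle=1$, put
$$
\Phi(X)=U\big(\xi(a_X+b_J)\big)\in\GG\,.
$$
The pair $(a_X(\omega),a_Y(\omega))$ is centered and independent of $\xi_\omega$. By Parseval's formula, Lemma 5 and (13),
$$
\langle\Phi(X),\Phi(Y)\rangle=f(\langle X,Y\rangle),\qquad f(q)=b_J^2+\sum_{j\le J}c_j^2q^{2j+1}\,.
$$
As $f(1)=1$, we can iterate: $X_0=U\xi$ and $X_{k+1}=\Phi(X_k)$. The numbers $q_k=\langle X_k,X_{k+1}\rangle$ satisfy $q_0=b_J$ and $q_{k+1}=f(q_k)$. By (14), $q<f(q)\le1$ for $0\le q<1$. Hence $q_k\rg1$. For $X=X_k$ we have
$$
\limsup_N\,\nn d\le\sqrt{2-2q_k}+\frac1\sigma\Big(\sum_{j>J}c_j^2\Big)^{1/2}+|b_J-b|\,.
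$$
It remains to choose $J$ large, and then $k$ large.

\vskip2mm

We can now prove Theorem 3. With $X$ as in Lemma 6, put
$$
y=S_\lambda(X),\qquad u=X-y,\qquad\hbox{so that }\ \|u\|_\infty\le\lambda\,.
$$
We have $\sigma\phi(X)=\tau X-y=u-(1-\tau)X$. Also $\xi/\sigma$ equals $1/\tau$ on $\Omega$ and $-1/(1-\tau)$ outside $\Omega$. The definition of $d$ therefore reads
$$
U^*y-\mu=\tau d\ \ \hbox{on }\Omega,\qquad U^*u+\mu=(1-\tau)d\ \ \hbox{outside }\Omega\,.
\leqno(16)
$$

For the lower bound, apply Lemma 1 to $y$ with $c=\mu\sqrt N$. By (16), $ER^2\le\varepsilon^2N^2$, so $R\le\sqrt\varepsilon\,N$ except with probability $\varepsilon$. Moreover $E|y(0)|=O(1)$. Using (12) we obtain, except with probability $\varepsilon+o(1)$,
$$
\sqrt N\,\Delta(\Omega)\ge\frac{\mu-\sqrt\varepsilon}{\chi(\lambda)+\sqrt\varepsilon}-o(1)\,.
$$
Since $\varepsilon$ is arbitrary, (15) shows that $\sqrt N\Delta(\Omega)\ge\kappa(\tau)-o(1)$ with high probability.

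For the upper bound, let $r=U\big(1_{\Omega^c}(U^*u+\mu)\big)$. By (16), $E\|r\|_2\le\varepsilon\sqrt N$, and
$$
L_1=u+\mu\sqrt N\,1_{\{0\}}-r\in V(\Omega)\,.
$$
Fix $0<\eta<1$ and draw $\lfloor\eta N\rfloor$ new independent frequencies, forming a set $\Omega'$. Lemma 2 provides $L_2\in V(\Omega')$ with $E\|L_2-r\|_\infty\le C_\eta\varepsilon$. Except with probability $C_\eta\sqrt\varepsilon$, the kernel $L=L_1+L_2$ satisfies
$$
|L(0)|\ge\mu\sqrt N-\lambda-\sqrt\varepsilon,\qquad|L(t)|\le\lambda+\sqrt\varepsilon\quad(t\ne0)\,.
$$
Since $\varepsilon$ is arbitrary, $\sqrt N\Delta(\Omega\cup\Omega')\le\kappa(\tau)+o(1)$ with high probability.

Use the lower bound with a parameter slightly larger than $\tau$, and the upper bound with a parameter slightly smaller than $\tau$ and a small $\eta$. The comparison principle and the continuity of $\kappa$ give Theorem~3.

\section{End of the proof, and some figures}

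If Theorem 1 were false, it would fail for some $\varepsilon$ along a sequence of triples $(N,\delta,n)$, with $N\rg\infty$, for which $NI(\delta)$ has a limit $A\in[0,\infty]$.

If $A=\infty$, then $n_c$ is given by (5), so $n_c\rg\infty$ and $n_c=o(N)$. Among $n'\asymp n_c$ independent frequencies the mean number of repetitions is $o(n')$. Theorem~2 with $\theta=1\pm\varepsilon/2$ and the comparison principle give both assertions.

If $0<A<\infty$, then $\sqrt N\delta\rg\sqrt A=\kappa(\tau_0)$ for some $\tau_0$, and $n_c/N\rg\tau_0$ by (4). Apply Theorem~3 with $\tau$ slightly larger or slightly smaller than $\tau_0$. Both assertions follow, because $\kappa$ is strictly decreasing.

If $A=0$, then $n_c/N\rg1$ and $\sqrt N\delta\rg0$. The first assertion is void, and the second follows from Theorem~3 with $\tau=1-\varepsilon/2$.

In each case we reach a contradiction, and Theorem 1 is proved.

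\vskip2mm

Read in the other direction, the theorem says that
$$
\Delta(\Omega)\Big/\sqrt{\frac{\log(N/n)}{n}}\ \rg1\quad\hbox{in probability,}
$$
when $N$ is prime, $n/\log N\rg\infty$ and $n/N\rg0$. Here are a few values in the range of Theorem~3, beside the bound $\sqrt{(1-\tau)/\tau}$ below which no set of density $\tau$ can go:
$$
\begin{array}{llll}
\lambda=0.583&\qquad\tau=0.500&\qquad\kappa=1.27&\qquad\hbox{bound }1.00\\
\lambda=1&\qquad\tau=0.228&\qquad\kappa=2.68&\qquad\hbox{bound }1.84\\
\lambda=1.5&\qquad\tau=0.060&\qquad\kappa=7.07&\qquad\hbox{bound }3.95
\end{array}
$$
Thus, for $N$ a large prime, a random half of the frequencies carries with high probability a kernel which certifies the reconstruction of all signals with at most $0.39\sqrt N$ points. No set of that size can do better by this criterion than $(\frac12+o(1))\sqrt N$. In the example of \cite{Ka1}, $N=997$ and $T=2$, formula (2) gives about $50$ frequencies, against $110$ for $4T^2\log N$. This is only an indication, since the proof gives no explicit rate of convergence.

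A last word about the ways of drawing $\Omega$ that are compared at the end of \cite{Ka1}. The condition $\Delta(\Omega)<\delta$ is preserved when frequencies are added, so only the size of $\Omega$ matters. By the comparison principle, Theorem~1 holds for the random selection of parameter $\tau$, with $\tau N$ in place of $n$. It also holds for the set of values of $m$ independent frequencies, with $N(1-e^{-m/N})$ in place of $n$. The primality of $N$ was used in parts~3 and~4, and I have not treated composite~$N$.

\end{document}
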